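\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Exact Linear Optimization from a Fixed-Precision Oracle, and Its Consequences for 0/1 Problems and Frank-Wolfe Methods}
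\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear minimization oracles over a polytope in $\RR^n$ whose answer to a cost $c$ is a vertex that is optimal only up to an error $\eps\|c\|$. Standard Frank-Wolfe methods can stall under such an oracle for every $\eps>0$. We prove that the oracle is nevertheless as powerful as an exact one whenever $\eps$ is below the facial distance $\Phi$ of the polytope. For $\eps\le\theta\Phi$ with fixed $\theta<1$, an exact minimizer of any linear function is found with $\widetilde O(n^3)$ calls. The count is independent of the cost and polylogarithmic in the conditioning of the polytope, and the threshold $\Phi$ is sharp. For 0/1 polytopes with facet coefficients at most $\Delta$, it follows that optimization with integer weights of size $O(n^3\Delta)$ suffices for optimization with arbitrary weights. We show that the dependence on $\Delta$ is essentially optimal. Hence, for every 0/1 problem with polynomially bounded facet coefficients, an FPTAS or a pseudo-polynomial algorithm yields a strongly polynomial algorithm. Finally, we give a Frank-Wolfe method that attains the linear rate of the exact away-step method with one low-precision call per iteration, plus $\widetilde O(n^2)$ calls in total.

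{\bf keywords:} linear minimization oracle, inexact oracle, facial distance, strongly polynomial algorithms, Frank-Wolfe algorithm, linear convergence
\end{abstract}

\section{Introduction}

Frank-Wolfe (FW) methods \cite{FW} solve
\begin{equation}\label{eq:problem}
\min\ f(x)\qquad\text{s.t.}\quad x\in\cP=\Conv(\cV),
\end{equation}
where $\cV\subset\RR^n$ is a finite set of atoms, by calling a linear minimization oracle (LMO) for $\cP$. Wang, Qi and Zhang \cite{WQZ} asked how cheap an iteration can be if the method is to converge linearly. Their Simplex Frank-Wolfe methods optimize over shrinking homothetic copies of $\cP$. The oracle of their refined method costs one exact LMO call and $O(n)$ further operations, and they close by asking for other local oracles that are both cheap and accurate.

What remains of this cost is the exact LMO itself. Often the available routine is not exact. It may round the costs to a few bits, or it may be an approximation scheme. The following model covers both cases.

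\begin{definition}[$\eps$-LMO]
An $\eps$-LMO for $\cP$ receives $c\in\RR^n$ and returns an atom $v\in\cV$ with
\[
\ip{c}{v}\le\min_{x\in\cP}\ip{c}{x}+\eps\|c\|.
\]
Among such atoms, the answer may be chosen adversarially at each call.
\end{definition}

The factor $\|c\|$ is needed, since otherwise one could gain accuracy by scaling $c$. The error does not vanish near the solution. For example, let $\cP=[0,1]^2$ and $f(x)=\frac12\|x-(\frac12,-\frac1{2\eps})\|^2$. The origin is a valid answer to the query $\nabla f(0)$. Started there, FW, away-step FW and Simplex FW can stay there forever, with objective gap $1/8$. The purpose of this paper is to determine when exact optimization is possible all the same.

\subsection{Related Work}

Linear convergence of FW variants with an exact LMO was established in \cite{GH,LJ,BS}. Pe\~na and Rodr\'iguez \cite{PR} showed that the pyramidal width of \cite{LJ}, which governs these rates, equals the \emph{facial distance} $\Phi$. With an exact LMO, cutting-plane methods achieve a logarithmic dependence on the target accuracy without any such parameter; see \cite{HWP} for recent bounds. The classical analyses of inexact LMOs either let the error decrease to zero \cite{DH,Jaggi}, tie it to the current optimality gap \cite{BPZ,PNAJ}, or stop at a floor proportional to the error \cite{FG}. Inexact gradients are treated in \cite{Hu}.

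For linear objectives, the equivalence of weak and strong optimization in \cite{GLS} calls the weak oracle with an accuracy exponentially small in the input length. For 0/1 polytopes, Frank and Tardos \cite{FT} reduce arbitrary weights to integer weights of size $2^{O(n^3)}$, which does not help a pseudo-polynomial algorithm. Weight scaling \cite{Gabow}, Tardos's framework \cite{Tardos,DNV} and iterative refinement \cite{GS} do obtain exact solutions from low-precision ones. However, they use an explicit constraint system and its dual variables to modify the problem between calls. Dadush, V\'egh and Zambelli \cite{DVZ} solve linear programs exactly in the oracle model, starting from an exact separation oracle. We know of no earlier reduction from exact linear optimization to a black-box LMO of fixed accuracy.

\subsection{Exactness below the Facial Distance: a New Reduction}

Our first contribution is the main result of the paper, Thm.~\ref{thm:main}. \emph{If $\eps<\Phi$, an $\eps$-LMO simulates an exact LMO.} When $\eps/\Phi$ is bounded away from $1$, the simulation takes $n^3$ calls times a polylogarithm of the dimension and the conditioning. The number of calls does not depend on $c$ or on the number of atoms. At $\eps=\Phi$ no number of calls suffices (Thm.~\ref{thm:sharp}).

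The starting point is the homothety behind the oracle of \cite{WQZ}. On a copy $a+t\cP$, an $\eps$-LMO has error $t\eps$, so the error shrinks with the copy. This does not rescue an FW step, because the useful decrease is then of order $t^2$. It does suffice for deciding \emph{membership}, where the residual is also of order $t$. We turn accurate membership into exact facets, and exact facets into exact optimal vertices.

Our second contribution concerns combinatorial optimization. For a 0/1 polytope with facet coefficients at most $\Delta$, weights of size $2n^3\Delta$ are enough to optimize with any weights (Thm.~\ref{thm:01}). Weights of size nearly $\Delta$ are necessary (Thm.~\ref{thm:01lower}). For polynomially bounded $\Delta$, approximation schemes, pseudo-polynomial algorithms and strongly polynomial algorithms are therefore equivalent (Cor.~\ref{cor:equiv}). No separation routine or description of the facets is required.

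Our third contribution returns to \eqref{eq:problem}. With a smaller but still fixed $\eps$, the cost of exactness is paid only once. We give an FW method that makes one inexact call per iteration and $\widetilde O(n^2)$ additional calls over its whole run, and whose rate matches that of away-step FW with an exact oracle (Thm.~\ref{thm:fw}).

\subsection{Organization}

Section~\ref{sec:back} collects the geometric tools. Section~\ref{sec:facet} computes exact facets, and Section~\ref{sec:exact} proves the main theorem and its sharpness. Sections~\ref{sec:01} and~\ref{sec:fw} treat 0/1 polytopes and FW methods. Section~\ref{sec:concl} concludes. Three technical proofs are given in the Appendix.

\section{Notation and Background}\label{sec:back}

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $\BB(x,t)$ is the closed ball of radius $t$ about $x$, and $\BB:=\BB(0,1)$. We write $S_\cV$ for the set of probability vectors indexed by $\cV$, and $V\lambda:=\sum_v\lambda_vv$. Our algorithms are deterministic. They use exact real arithmetic, except in Cor.~\ref{cor:equiv}, which concerns bit complexity.

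\subsection{Quantities of the Polytope}

The facial distance is
\[
\Phi:=\min\big\{\dist\big(F,\Conv(\cV\setminus F)\big)\ :\ F\text{ is a nonempty proper face of }\cP\big\}.
\]
For example, it is $1/\sqrt n$ for the unit cube \cite{PR}. The next lemma is a form of results in \cite{GH,PR}. We include its short proof.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(1)] For $\lambda\in S_\cV$ and $z\in\cP$ there is $\lambda'\in S_\cV$ with $V\lambda'=z$ and $\sum_v\min\{\lambda_v,\lambda'_v\}\ge1-\|z-V\lambda\|/\Phi$.
\item[(2)] $\cP$ has width at least $\Phi$ in every direction parallel to $\aff\cP$.
\item[(3)] An atom outside a facet $F$ has distance at least $\Phi$ from $\aff F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $\lambda'$ with $V\lambda'=z$ minimizing $\|\lambda'-\lambda\|_1$. We may assume $\lambda'\ne\lambda$. Write $\lambda'-\lambda=t(\pi-\nu)$, where $\pi,\nu\in S_\cV$ have disjoint supports. Then $t=1-\sum_v\min\{\lambda_v,\lambda_v'\}$ and $t\nu\le\lambda$. Let $F$ be the smallest face containing $V\pi$.

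Suppose an atom $a$ with $\nu_a>0$ lies in $F$. Since $V\pi$ is in the relative interior of $F$, we have $V\pi=V\pi'$ for some $\pi'\in S_\cV$ with $\pi'_a>0$. Then $\lambda+t(\pi'-\nu)$ represents $z$ and is closer to $\lambda$, a contradiction. So $F$ is proper and $V\nu\in\Conv(\cV\setminus F)$. Hence $\|z-V\lambda\|=t\|V\pi-V\nu\|\ge t\Phi$.

(2) Apply the preceding argument to two distinct points $V\lambda$ and $z$ whose difference has the given direction. The vector $V\pi-V\nu$ has that direction and length at least $\Phi$.

(3) Let the atom $v\notin F$ have distance $s$ from $\aff F$. Let $\lambda$ give weight $t$ to $v$ and weight $1-t$ to a representation of a relative interior point of $F$. For small $t>0$, the projection $z$ of $V\lambda$ onto $\aff F$ lies in $F$, so no representation of $z$ uses $v$. By (1), $t\le ts/\Phi$.
\end{proof}

Unless stated otherwise, we assume that $\cP$ is full-dimensional and that we are given a point $o$ and numbers $r,\varphi,D$ with
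\begin{equation}\label{eq:data}
\BB(o,r)\subseteq\cP,\qquad 0<r\le\varphi\le\Phi,\qquad \operatorname{diam}\cP\le D,\qquad R:=D/r.
\end{equation}

\begin{remark}[Initialization]\label{rem:init}
If $\eps<\Phi/2$, then $o$ and $r$ need not be given. Suppose the atoms found so far do not span $\RR^n$ affinely. Query $\pm c$, where $c\ne0$ is orthogonal to their affine hull. By Lemma~\ref{lem:geom}(2), one answer lies outside that hull. After at most $2n+1$ calls we have $n+1$ affinely independent atoms. Every facet misses one of them, so by Lemma~\ref{lem:geom}(3) we can take $o$ to be their centroid and $r=\varphi/(n+1)$.

If $\eps<\Phi/(2\sqrt n)$, full dimension is not needed either. Let $\Pi'$ project onto the orthogonal complement of the directions spanned so far, and query $\pm\Pi'e_j$ for all $j$. Unless we have reached $\aff\cP$, some atom has distance at least $\Phi/2$ from the current hull, so one answer leaves that hull. Thus $O(n^2)$ calls find $\aff\cP$, and we work inside it.
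\end{remark}

In the algorithms and proofs we translate and scale so that $o=0$ and $r=1$. Then $\BB\subseteq\cP\subseteq R\BB$, $D=R$ and $\varphi\ge1$. Write
\[
\cP=\{x:\ip{y}{x}\le1\ \text{ for all }y\in Y\},
\]
with one $y\in Y$ for each facet. The set $Y$ is unknown to the algorithms. We have $1/R\le\|y\|\le1$, so Lemma~\ref{lem:geom}(3) gives the \emph{slack gap}
\begin{equation}\label{eq:gap}
\sigma(y,v):=1-\ip{y}{v}\in\{0\}\cup[1/R,\infty)\qquad(y\in Y,\ v\in\cV).
\end{equation}

\subsection{Inscribed Ellipsoids}

Let $G$ be a polytope with nonempty interior in an affine space $H$ of dimension $k\le n$. Let $\omega(G)$ be the largest product of the semi-axes of an ellipsoid in $G$, with $\omega(G)=1$ if $k=0$. A \emph{center} of $G$ is the center $x$ of an ellipsoid $E\subseteq G$ whose product of semi-axes is at least $0.99\,\omega(G)$. We use three facts from \cite{TKE,KT}.
\begin{enumerate}
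\item[(E1)] Intersecting $G$ with a halfspace whose boundary contains $x$ multiplies $\omega(G)$ by at most $0.87$.
\item[(E2)] $G\subseteq x+2k(E-x)$. Hence $\max_Gs\le3n\,s(x)$ for every affine function $s$ that is nonnegative on $G$.
\item[(E3)] A center can be computed with a number of arithmetic operations polynomial in $k$, the number of inequalities, and the logarithm of the ratio between the radius of a known enclosing ball and the inradius.
\end{enumerate}
The following consequences are proved in Appendix~\ref{app:ell}.

\begin{lemma}\label{lem:ell}
\begin{enumerate}
\item[(1)] Let $x$ be a center with $\BB(x,h)\cap H\subseteq G$, and let $g$ be a unit vector parallel to $H$. The cut $\ip{g}{x'-x}\le h/(20n)$ multiplies $\omega(G)$ by at most $0.92$.
\item[(2)] If $\BB(p,\beta)\cap H\subseteq G$ and $H'$ is a hyperplane of $H$ through $p$, then $\omega(G\cap H')\le(2en/\beta)\,\omega(G)$.
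\end{enumerate}
\end{lemma}

\section{Exact Facets from an Inexact Oracle}\label{sec:facet}

In this section $\eps=\theta\varphi$ with $\theta<1$, and $\Lambda:=\log(nR/(1-\theta))$.

\subsection{Refinement on Homothetic Copies}

For $\lambda\in S_\cV$ and $t\in(0,1]$, define
\[
Q(\lambda,t):=\Big\{V\nu:\ 0\le\nu\le\lambda,\ \sum_v\nu_v=1-t\Big\}+t\cP .
\]
This is the set underlying the local oracle of Garber and Hazan \cite{GH}. It is a convex union of homothetic copies of $\cP$. The single copy used in \cite{WQZ} would also serve, at the price of a factor $n+1$ in the threshold.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(1)] $Q(\lambda,t)\subseteq\cP\cap\BB(V\lambda,tD)$.
\item[(2)] If $z\in\cP$ and $t\ge\min\{1,\|z-V\lambda\|/\Phi\}$, then $z\in Q(\lambda,t)$.
\item[(3)] One call to the $\eps$-LMO minimizes $\ip{c}{\cdot}$ over $Q(\lambda,t)$ up to error $t\eps\|c\|$, and gives the result as a convex combination of atoms.
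\end{enumerate}
\end{lemma}

\begin{proof}
For (1), note that $V\lambda\in V\nu+t\cP$ for every feasible $\nu$. For (2), take $\lambda'$ from Lemma~\ref{lem:geom}(1) and choose $0\le\nu\le\min\{\lambda,\lambda'\}$ of total mass $1-t$. For (3), the first summand is minimized exactly by removing mass $t$ from the most expensive atoms of $\lambda$. The oracle is needed only for the second summand.
\end{proof}

The next lemma is the standard separation-or-decomposition argument \cite{Garber,HHLL}, with additive errors.

\begin{lemma}\label{lem:decomp}
Let $Q\subseteq\BB(z,M)$ be compact and convex. Suppose an oracle returns, for each $u$, a point of $Q$ minimizing $\ip{u}{\cdot}$ up to error $\eps'\|u\|$. For $0<\tau\le M$, we can compute with $O(n\log(4M/\tau))$ calls a convex combination $x$ of answers such that $\|x-z\|\le\eps'+\tau$ whenever $z\in Q$.
\end{lemma}

\begin{proof}
Start with $G=[-1,1]^n$, and let $u$ be a center of the current $G$. If $\|u\|>1$, add the cut $\ip{u}{u'-u}\le0$, which keeps $\BB$. Otherwise query $u$ and receive $q$. Stop if $q=z$, and else add the cut $\ip{q-z}{u'-u}\ge0$. By (E1), after $O(n\log(4M/\tau))$ cuts we have $\omega(G)<(\tau/4M)^n$. In particular some query has been made. Return a point in the convex hull of the answers whose distance to $z$ is within $\tau/2$ of the minimum.

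Suppose $z\in Q$ and this minimum exceeds $\eps'+\tau/2$. Then some unit vector $u^*$ has $\ip{u^*}{q-z}>\eps'+\tau/2$ for all answers $q$. On the other hand, $\ip{u}{q-z}\le\eps'$ for each query $u$ and its answer $q$. So all points of $\BB\cap\BB(u^*,\tau/2M)$ survive every cut. This set contains a ball of radius $\tau/4M$, a contradiction.
\end{proof}

\begin{algorithm}[H]
\caption{$\mathrm{Refine}(z,\eta)$}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE $z\in R\BB$ and $\eta\in(0,1/2]$.
\STATE Let $\lambda$ put all its weight on one atom.
\WHILE{$d:=\|V\lambda-z\|>\eta$}
\STATE Set $t\gets\min\{1,d/\varphi\}$.
\STATE Apply Lemma~\ref{lem:decomp} to $Q(\lambda,t)$ with $M=2dR$, $\eps'=\theta d$, $\tau=(1-\theta)d/2$, obtaining $x$.
\STATE If $\|x-z\|>(1+\theta)d/2$, \textbf{reject}.
\STATE Let $\lambda$ be a representation of $x$ with at most $n+1$ atoms.
\ENDWHILE
\STATE \textbf{Accept} and return $\lambda$.
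\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
Alg.~\ref{alg:refine} accepts every $z\in\cP$. Whenever it accepts, $\|V\lambda-z\|\le\eta$. It makes $O\big(n\Lambda\log(R/\eta)/(1-\theta)\big)$ calls.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, the set $Q(\lambda,t)$ lies in $\BB(z,d+tR)\subseteq\BB(z,2dR)$, its oracle has accuracy $t\eps\le\theta d$, and it contains $z$ if $z\in\cP$. In that case Lemma~\ref{lem:decomp} gives $\|x-z\|\le(1+\theta)d/2$, so there is no rejection. Each pass costs $O(n\Lambda)$ calls, and each pass that does not reject multiplies $d$ by at most $(1+\theta)/2$. Initially $d\le2R$. Line 6 is Carath\'eodory's reduction of the representation supplied by Lemma~\ref{lem:local}(3).
\end{proof}

\subsection{The Facet Oracle}

A \emph{facet oracle} receives $z\in\RR^n$ and returns $y\in Y$ maximizing $\ip{y}{z}$. For $z\ne0$, this is a facet through which the ray in direction $z$ leaves $\cP$. In particular, it decides membership in $\cP$ exactly.

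We build it on the principle, going back to Tardos \cite{Tardos}, that a large variable in an approximate solution reveals a tight constraint. Here, a heavy atom in an accurate decomposition of a boundary point lies on every facet through that point.

\begin{lemma}\label{lem:facet}
A facet oracle can be implemented with $O(n^2\Lambda^3/(1-\theta))$ calls to the $\eps$-LMO.
\end{lemma}

\begin{proof}
We maintain a linearly independent set $S\subseteq\cV$, initially empty, and a vector $z$, initially the input. Let $Y_S$ be the set of $y\in Y$ with $\sigma(y,a)=0$ for all $a\in S$, and let $Y^*$ be the set of maximizers of $\ip{\cdot}{z}$ over $Y_S$. The invariant is that $Y^*$ is nonempty and consists of correct answers. When $|S|=n$, the set $Y_S$ is a single point, which we find by solving a linear system. It remains to show how to enlarge $S$ when $|S|<n$.

\emph{Step 1: a new ray.} If $z\in\operatorname{span}S$, then $Y^*=Y_S$, and replacing $z$ by any nonzero vector orthogonal to $S$ preserves the invariant. Let $z'$ be the normalized projection of $z$ onto $S^\perp$. Its maximizers over $Y_S$ are again $Y^*$. Put
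\[
w:=z'+3R\sum_{a\in S}a,\qquad\text{so that}\quad\ip{z'}{w}=1,\quad\|w\|\le3nR^2 .
\]
For $y\in Y_S$ we have $\ip{y}{w}=\ip{y}{z'}+3R|S|\ge3R|S|-1$. For $y\notin Y_S$, \eqref{eq:gap} gives $\ip{y}{w}\le3R|S|-2$. Hence $Y^*$ is the set of maximizers of $\ip{\cdot}{w}$ over all of $Y$.

\emph{Step 2: bisection.} Let $\hat w=w/\|w\|$, and let $s^*\in[1,R]$ be such that $s^*\hat w$ is on the boundary of $\cP$. Put $\eta=1/(25n^2R^4)$. Bisect $[1,R]$ using $\mathrm{Refine}(s\hat w,\eta)$, raising the lower end on acceptance and lowering the upper end on rejection. The value $s=1$ is accepted, and every rejected value exceeds $s^*$. After $O(\Lambda)$ steps we have $s\ge\max\{1,s^*-\eta\}$ and weights $\lambda$ on at most $n+1$ atoms with $\|V\lambda-s\hat w\|\le\eta$. Every $y\in Y^*$ has $\ip{y}{\hat w}=1/s^*$, so
\begin{equation}\label{eq:smallslack}
\sum_v\lambda_v\sigma(y,v)=1-\ip{y}{V\lambda}\le1-\frac{s}{s^*}+\eta\le2\eta .
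\end{equation}

\emph{Step 3: a heavy atom.} We have $\ip{z'}{V\lambda}\ge1/\|w\|-\eta\ge1/(6nR^2)$. So some atom $v$ satisfies $\lambda_v\ip{z'}{v}\ge1/(12n^2R^2)$. This atom is outside $\operatorname{span}S$, and $\lambda_v\ge1/(12n^2R^3)$. By \eqref{eq:smallslack}, every $y\in Y^*$ has $\sigma(y,v)\le24/(25R)$, and therefore $\sigma(y,v)=0$ by \eqref{eq:gap}. Adding $v$ to $S$ thus leaves $Y^*$ unchanged.

There are $n$ rounds, each with $O(\Lambda)$ runs of Alg.~\ref{alg:refine}. Lemma~\ref{lem:refine} gives the bound.
\end{proof}

\section{Exact Linear Minimization}\label{sec:exact}

\subsection{Tracking the Optimal Face}

We now pass from facets to vertices. The tool is a cutting-plane method that drops a dimension whenever it identifies a tight constraint, in the spirit of \cite{GLS,Jiang,DVZ}. We state it for a changing cost, as Section~\ref{sec:fw} will require.

Call a system $K=\{x:\ip{a}{x}\le1,\ a\in A\}$ \emph{regular} if $A$ is finite, $\BB\subseteq K\subseteq R\BB$, and
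\[
1-\ip{a}{p}\in\{0\}\cup[1/R,\infty)\qquad\text{for all $a\in A$ and all vertices $p$ of $K$.}
\]
Then $\|a\|\le1$ for all $a\in A$. By \eqref{eq:gap}, $\cP$ is regular with $A=Y$. So is the scaled polar $R\cP^\circ=\Conv(RY)$, with $A=\cV/R$. Fix the constants
\[
\ell:=\frac1{4nR},\qquad\beta:=\frac1{1500n^3R},\qquad\zeta:=\frac{\beta}{3nR^2},\qquad\Gamma:=\frac{2R}{\beta}.
\]
A \emph{separator} receives $x\in[-2R,2R]^n$. It either returns $a\in A$ with $\ip{a}{x}>1$, or correctly asserts that $x\in(1+\zeta)K$.

Alg.~\ref{alg:track} processes \emph{requests} $(c_j,\rho_j)$ with $\rho_j\ge0$. A cost $c$ is \emph{admissible} if $\|c-c_j\|\le\rho_j$ for all requests received so far. The algorithm stores a set $I\subseteq A$, initially empty, and a list of affine functions called \emph{cuts}, initially the box cuts $2R\pm x_i$. These define
\[
H:=\{x:\ip{a}{x}=1\text{ for all }a\in I\},\qquad G:=\{x\in H:s(x)\ge0\text{ for all cuts }s\}.
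\]
Let $\Pi$ denote the orthogonal projection onto the direction space of the current $H$.

\begin{algorithm}[H]
\caption{$\mathrm{Track}(c,\rho)$; the set $I$ and the cuts persist between requests}\label{alg:track}
\begin{algorithmic}[1]
\WHILE{$\|\Pi c\|>\Gamma\rho$}
\STATE Compute a center $x$ of $G$.
\IF{a stored constraint cut $s$, made from $a\in A$, has $\Pi a\ne0$ and $s(x)\le\ell\|\Pi a\|$}
\STATE Add $a$ to $I$.
\ELSIF{the separator, called at $x$, returns $a$}
\STATE Store the constraint cut $s(x')=1+\beta\|\Pi a\|-\ip{a}{x'}$.
\ELSE
\STATE Store the objective cut $s(x')=3\beta-\ip{c}{x'-x}/\|\Pi c\|$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A cut does not change after it is stored. The following lemma is proved in Appendix~\ref{app:track}.

\begin{lemma}\label{lem:track}
Let $K$ be regular, and suppose each requested cost is admissible when it arrives.
\begin{enumerate}
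\item[(1)] After a request $(c,\rho)$, we have $|I|\le n$ and $\|\Pi c\|\le\Gamma\rho$, and $H$ contains every minimizer of $\ip{c}{\cdot}$ over $K$.
\item[(2)] The total number of separator calls, over all requests, is $O(n\log(nR))$.
\item[(3)] For any single cost $c$, a vertex minimizing $\ip{c}{\cdot}$ over $K$ can be computed with $O(n\log(nR))$ separator calls.
\end{enumerate}
\end{lemma}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:data}, and suppose that $\cP$ is given by an $\eps$-LMO with $\eps=\theta\varphi$ and $\theta<1$. Let $\Lambda=\log(nR/(1-\theta))$. For every $c\in\RR^n$, a vertex of $\cP$ that exactly minimizes $\ip{c}{\cdot}$ can be computed with
\[
O\Big(\frac{n^3\Lambda^4}{1-\theta}\Big)
\]
oracle calls and $\operatorname{poly}(n,\Lambda,1/(1-\theta))$ arithmetic operations. If $\eps\le r/(9000n^5R^3)$, then $O(n^2\log^2(nR))$ calls suffice.
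\end{theorem}

\begin{proof}
A facet oracle is a separator for $\cP$: compute $y\in Y$ maximizing $\ip{y}{x}$ and compare the value with $1$. The first bound now follows from Lemma~\ref{lem:facet} and Lemma~\ref{lem:track}(3).

For the second bound, we use the $\eps$-LMO directly as a separator for $K=R\cP^\circ$. Given $x\in[-2R,2R]^n$, query $-x$ and receive $v$. If $\ip{v/R}{x}>1$, return $v/R$. Otherwise every atom $v'$ satisfies
\[
\ip{v'/R}{x}\le1+\eps\|x\|/R\le1+2\sqrt n\,\eps\le1+\zeta ,
\]
so $x\in(1+\zeta)K$. The vertices of $K$ are the points $Ry$ with $y\in Y$. Hence Lemma~\ref{lem:track}(3), applied to $K$, implements a facet oracle with $O(n\log(nR))$ calls. Applying Lemma~\ref{lem:track}(3) again, now to $\cP$, gives the second bound.

The remaining work consists of linear algebra, sorting, the computation of centers, and the approximate nearest-point problems in Lemma~\ref{lem:decomp}. The last are explicit convex quadratic programs, solved to accuracy $\tau/2$ by the ellipsoid method. For centers we use (E3). In Alg.~\ref{alg:track} the inradius of $G$ is at least $\beta$. In Lemma~\ref{lem:decomp} each cut keeps half of the current ellipsoid, so the logarithm of the inradius stays polynomially bounded.
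\end{proof}

In particular, every method that uses an exact LMO, including those of \cite{GH,LJ,WQZ}, can be run without error from an $\eps$-LMO with $\eps<\Phi$.

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{thm:sharp}
For each $\varphi\in(0,1/\sqrt2]$ there are polygons $\cP\subset\cP'$ with the following properties. Both satisfy \eqref{eq:data} with the same data, and $\cP'$ has facial distance exactly $\varphi$. An exact LMO for $\cP$ is a $\varphi$-LMO for $\cP'$. Some linear function has no common minimizer over $\cP$ and $\cP'$. Hence Thm.~\ref{thm:main} fails for $\theta=1$, whatever the number of calls.
\end{theorem}

\begin{proof}
Let $\cP$ have the vertices $(\pm1,0)$ and $(0,1)$, and let $\cP'$ have the further vertex $w=(0,-\varphi)$. Both have diameter $2$ and contain the disk of radius $0.4$ about $(0,0.4)$. The facial distance of $\cP$ is $1$.

In $\cP'$, the vertex $w$ has distance $\varphi$ from the hull of the other vertices. Each other vertex has distance at least $1$ from the hull of the rest. Opposite edges are at distance at least $1/\sqrt2$, as the functions $x_2\pm x_1$ show. So $\cP'$ has facial distance $\varphi$.

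Every point of $\cP'$ is within $\varphi$ of $\cP$, which proves the claim about the oracle. The function $x_2$ has minimum $0$ over $\cP$ and $-\varphi$ over $\cP'$.
\end{proof}

\begin{remark}[Number of calls]\label{rem:n}
For every $\eps>0$, a deterministic algorithm needs at least $n-1$ calls. Take a regular simplex with a horizontal bottom facet, and lower one unknown bottom vertex by a tiny amount, at most $\eps$. The oracle may select the best vertex of the original simplex and report its true position. Each call then tests only one of the $n$ candidates for the lowest vertex.
\end{remark}

\section{Consequences for 0/1 Polytopes}\label{sec:01}

\subsection{Small Weights Suffice}

Let $X\subseteq\{0,1\}^n$ be nonempty and let $\Delta$ be a positive integer. We call $X$ \emph{$\Delta$-bounded} if $\Conv(X)$ is cut out of its affine hull by inequalities $\ip{a}{x}\le b$ with $a\in\mathbb Z^n$ and $\|a\|_\infty\le\Delta$. There may be exponentially many inequalities, and they need not be known. A \emph{$W$-oracle} minimizes $\ip{c}{\cdot}$ over $X$ for any $c\in\mathbb Z^n$ with $\|c\|_\infty\le W$.

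\begin{theorem}\label{thm:01}
Let $X$ be $\Delta$-bounded and let $W=2n^3\Delta$. Any real linear function can be minimized exactly over $X$ with $O(n^3\log^4(2n\Delta))$ calls to a $W$-oracle and $\operatorname{poly}(n,\log(2\Delta))$ arithmetic operations.
\end{theorem}

\begin{proof}
A nonempty proper face $F$ of $\Conv(X)$ is determined by at most $n$ of the inequalities, each tight on $F$. Their sum has a normal of length at most $n^{3/2}\Delta$. By integrality, it has slack at least $1$ at each point of $X\setminus F$. Hence $\Phi\ge\varphi:=1/(n^{3/2}\Delta)$.

Given a query $c\ne0$, scale it so that $\|c\|_\infty=W$, round it to a nearest integer vector, and call the $W$-oracle. Rounding changes the cost difference of any two points of $X$ by at most $n/2$, and $\|c\|\ge W$. We obtain an $\eps$-LMO with
\[
\eps=\frac{n}{2W}=\frac1{4n^2\Delta}=\frac{\varphi}{4\sqrt n}.
\]
By Remark~\ref{rem:init} we can find the affine hull and the data \eqref{eq:data}, with $D=\sqrt n$ and $R\le(n+1)n^2\Delta$. Now apply Thm.~\ref{thm:main} with $\theta\le1/4$.
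\end{proof}

The next statement holds in the usual model of bit complexity. Its proof, in Appendix~\ref{app:bits}, uses a rational version of Alg.~\ref{alg:refine}.

\begin{corollary}\label{cor:equiv}
Consider a class of instances $J$, each encoding a nonempty set $X_J\subseteq\{0,1\}^n$ with $n\le|J|$. Suppose $X_J$ is $\Delta$-bounded with $\Delta=\operatorname{poly}(|J|)$. For the problem $\min\{\ip{c}{x}:x\in X_J\}$ with $c\in\mathbb Z^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] The optimal value can be approximated within $\delta\|c\|_1$ in time polynomial in the input length and $1/\delta$.
\item[(b)] An optimal solution can be found in time polynomial in $|J|$ and $\|c\|_\infty$.
\item[(c)] An optimal solution can be found in polynomial time.
\item[(d)] An optimal solution can be found with $\operatorname{poly}(|J|)$ arithmetic operations on numbers of polynomial length.
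\end{enumerate}
\end{corollary}

An FPTAS gives (a), because the optimal value is at most $\|c\|_1$ in absolute value. The implication from (a) to (b) is classical \cite{GJ}, and the one from (c) to (d) is due to Frank and Tardos \cite{FT}. The new implication is from (b) to (c).

\begin{remark}[Weak NP-hardness forces large coefficients]
Suppose that linear optimization over a class of 0/1 sets is NP-hard but satisfies (a) or (b). Unless $\mathrm P=\mathrm{NP}$, the convex hulls then require superpolynomial coefficients. Large coefficients have been exhibited for particular 0/1 sets, see for example \cite{Hojny}. The corollary shows that they occur in every such class.
\end{remark}

\subsection{Smaller Weights Do Not Suffice}

\begin{theorem}\label{thm:01lower}
Let $k\ge2$, let $m$ be a positive multiple of $4$, and put $n=km$. There are a family of $n^k$-bounded sets in $\{0,1\}^n$ and a cost $c^*$ with the following property. Any randomized algorithm that optimizes $c^*$ over each set of the family with probability at least $1/2$, using a $W$-oracle with $W\le(m/4)^{k-1}$, needs at least $2^{m/4}/(3k)$ calls.
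\end{theorem}

With $\Delta=n^k$ and $k$ fixed, weights of size $\Omega(\Delta/n)$ can thus require $2^{\Omega(n)}$ calls, whereas weights of size $2n^3\Delta$ require only $\widetilde O(n^3)$.

\begin{proof}
We phrase the proof for maximization. Split the coordinates into $k$ blocks of size $m$, and write $|x|_j$ for the sum of $x$ over block $j$. Define
\[
X_j:=\{x\in\{0,1\}^n:\ |x|_i\le m/2\text{ for }i<j,\ \ |x|_j\le m/2-1\},\qquad X_0:=X_1\cup\dots\cup X_k .
\]
Split each block into pairs. Let $w\in\{0,1\}^n$ select one coordinate from each pair, uniformly and independently. The family consists of the sets $X_0\cup\{w\}$. Let $c^*$ equal $(n+1)^{k-j}$ on block $j$. It orders the vectors of block sums lexicographically, so $w$ is the unique maximizer.

\emph{The coefficients.} The hull is full-dimensional, since $X_1$ contains $0$ and all $e_i$. Each $\Conv(X_j)$ is the independence polytope of a partition matroid, so its edges have directions $e_i$ or $e_i-e_l$. A facet of the whole hull is the hull of faces of the $k+1$ pieces $\Conv(X_1),\dots,\Conv(X_k),\{w\}$. Its normal $a$ is therefore determined, up to scale, by equations $a_i=0$, equations $a_i=a_l$, and at most $k$ equations $\ip{a}{x-x'}=0$ with $x,x'\in\{0,1\}^n$.

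Eliminate variables using the first two kinds of equations. What remains is a system of at most $k$ integer rows, each of $\ell_1$-norm at most $n$, with a one-dimensional solution space. By Cramer's rule and Hadamard's inequality, it has a nonzero integer solution with entries at most $n^k$ in absolute value.

\emph{The oracle.} For a query $c$, return a maximizer over $X_0$ chosen independently of $w$, unless $w$ is strictly better. We claim that for each fixed query, $w$ is strictly better with probability at most $k2^{-m/4}$.

Consider the minima of $c$ over the $m/2$ pairs of block $j$, and let $\alpha_j$ be the $(m/4)$-th smallest. Except with probability $k2^{-m/4}$, in every block $j$ the point $w$ selects a coordinate $i_j$ with $c_{i_j}\le\alpha_j$. Suppose this happens and $w$ is strictly better than all of $X_0$. Deleting $i_k$ from $w$ gives a point of $X_k$, so $\alpha_k\ge c_{i_k}\ge1$.

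For $j<k$, block $j+1$ has at least $m/4$ unselected coordinates of weight at least $\alpha_{j+1}$. Deleting $i_j$ from $w$ and adding $m/4$ of these gives a point of $X_j$. Hence $\alpha_j\ge c_{i_j}>(m/4)\alpha_{j+1}$. It follows that $\alpha_1>(m/4)^{k-1}\ge W$, which is impossible. This proves the claim.

Finally, fix the random bits of an algorithm that makes at most $T$ calls, and run it with the answers for $X_0$. Its queries and output are then independent of $w$. The true run agrees with this one unless some query reveals $w$. So the success probability is at most $Tk2^{-m/4}+2^{-n/2}$. As $n\ge8$, the bound on $T$ follows.
\end{proof}

\section{A Frank-Wolfe Method with a Fixed-Precision Oracle}\label{sec:fw}

Let $f$ be $\mu$-strongly convex on $\cP$ with $L$-Lipschitz gradient. Put $\kappa=L/\mu$, and let $x^*$ and $f^*$ be the minimizer and the optimal value of \eqref{eq:problem}. Simulating an exact LMO at every iteration is wasteful, because the gradients converge. Alg.~\ref{alg:fw} instead keeps one instance of Alg.~\ref{alg:track} for $K=\cP$. It uses the stored facets to replace the large part of the gradient by a small penalty.

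\begin{algorithm}[H]
\caption{Fixed-Precision Frank-Wolfe (in coordinates with $o=0$, $r=1$)}\label{alg:fw}
\begin{algorithmic}[1]
\REQUIRE an atom $x_0=V\lambda_0$ and a lower bound $B_0\le f^*$ with $B_0<f(x_0)$.
\STATE Set $d_0\gets\sqrt{2(f(x_0)-B_0)/\mu}$ and $\delta\gets\mu\varphi^2/(4LD^2)$.
\FOR{$k=0,1,\dots$}
\STATE Set $c_k\gets\nabla f(x_k)$ and $\rho_k\gets2Ld_k$. Run $\mathrm{Track}(c_k,\rho_k)$.
\STATE Call the $\eps$-LMO on $\tilde c_k:=\Pi c_k-2\Gamma\rho_kR^2\sum_{y\in I}y$, obtaining $v_k$.
\STATE Set $t_k\gets\min\{1,d_k/\varphi\}$.
\STATE Obtain $\lambda'$ from $\lambda_k$ by moving mass $t_k$ from the atoms of largest $c_k$-cost to $v_k$.
\STATE Set $\lambda_{k+1}\gets(1-\delta)\lambda_k+\delta\lambda'$, \ $x_{k+1}\gets V\lambda_{k+1}$, \ $d_{k+1}\gets d_k\sqrt{1-\delta/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fw}
Assume \eqref{eq:data} and $\eps\le10^{-6}\,r/(\kappa n^5R^4)$. The iterates of Alg.~\ref{alg:fw} lie in $\cP$ and satisfy
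\[
f(x_k)-f^*\le\big(f(x_0)-B_0\big)\exp\Big(-\frac{\mu\varphi^2}{8LD^2}\,k\Big).
\]
The first $k$ iterations use $k$ gradients and $k+O(n^2\log^2(nR))$ calls to the $\eps$-LMO.
\end{theorem}

\begin{proof}
We show by induction that $f(x_k)-f^*\le\mu d_k^2/2$. This holds for $k=0$. Suppose it holds up to index $k$. Then $\|x_j-x^*\|\le d_j$ for $j\le k$, and so $\|c_k-c_j\|\le L(d_k+d_j)\le\rho_j$. Thus every request so far was admissible on arrival, and Lemma~\ref{lem:track} applies.

Let $p$ be a vertex minimizing $\ip{c_k}{\cdot}$ over $\cP$. Then $p\in H$ and $\|\Pi c_k\|\le\Gamma\rho_k$, so $\|\tilde c_k\|\le3n\Gamma\rho_kR^2$. By \eqref{eq:gap}, every atom $v\notin H$ satisfies
\[
\ip{\tilde c_k}{v-p}\ge-\Gamma\rho_kR+2\Gamma\rho_kR=\Gamma\rho_kR>\eps\|\tilde c_k\|.
\]
Hence $v_k\in H$. On $H$ the costs $c_k$ and $\tilde c_k$ differ by a constant. Since $\Gamma=3000n^3R^2$ and $\varphi\ge1$,
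\[
\ip{c_k}{v_k-p}\le\eps\|\tilde c_k\|\le18000\,n^4R^4Ld_k\,\eps\le\mu d_k\varphi/8 .
\]

Put $p_k=V\lambda'$. By Lemma~\ref{lem:local}, we have $x^*\in Q(\lambda_k,t_k)$ and $\|p_k-x_k\|\le d_kD/\varphi$. The point $p_k$ minimizes $\ip{c_k}{\cdot}$ over $Q(\lambda_k,t_k)$ up to error $t_k\mu d_k\varphi/8\le\mu d_k^2/8$. By convexity,
\[
\ip{c_k}{p_k-x_k}\le f^*-f(x_k)+\mu d_k^2/8 .
\]
Smoothness and the choice of $\delta$ now give
\[
f(x_{k+1})-f^*\le(1-\delta)\frac{\mu d_k^2}{2}+\frac{\delta\mu d_k^2}{8}+\frac{L\delta^2D^2d_k^2}{2\varphi^2}=\Big(1-\frac\delta2\Big)\frac{\mu d_k^2}{2}.
\]
This completes the induction and proves the rate.

By Lemma~\ref{lem:track}(2), all runs of Line 3 together make $O(n\log(nR))$ separator calls. Each costs $O(n\log(nR))$ calls to the $\eps$-LMO, by the second part of the proof of Thm.~\ref{thm:main}.
\end{proof}

\begin{remark}[Rate and precision]
For $\varphi=\Phi$ and $D=\operatorname{diam}\cP$, the exponent agrees with that of away-step FW with an exact LMO \cite[Thm.~4]{PR}. The required accuracy is achieved by any routine that optimizes correctly after the entries of the query are rounded to $O(\log(n\kappa R))$ bits. This number does not depend on the target accuracy or on the size of $\nabla f(x^*)$.
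\end{remark}

\section{Conclusion}\label{sec:concl}

The facial distance was introduced to measure how fast FW methods converge with an exact oracle. We have shown that it also measures how accurate the oracle has to be. Below this threshold, approximate and exact linear optimization are polynomially equivalent. For 0/1 problems, the size of the weights that an algorithm must handle is governed by the facets of the polytope, whatever the objective.

Our results are complexity bounds. We have not optimized the constants or tested the algorithms numerically. The optimal number of calls remains open: it is at least $n-1$ by Remark~\ref{rem:n}, and at most $\widetilde O(n^2)$ or $\widetilde O(n^3)$, depending on the accuracy. It is also open whether the purely additive overhead of Thm.~\ref{thm:fw} can be obtained for every $\eps<\Phi$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:ell}}\label{app:ell}

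(1) Put $b=h/(20n)$ and $p=x-hg\in G$. The homothety with center $p$ and ratio $h/(h+b)$ maps the retained part of $G$ into $G\cap\{x':\ip{g}{x'-x}\le0\}$. By (E1), the retained part has $\omega$ at most $(1+b/h)^k\cdot0.87\,\omega(G)\le0.92\,\omega(G)$.

(2) Let $E'$ be a largest ellipsoid in $G\cap H'$. The set $G$ contains a point at distance $\beta$ from $H'$. The cone over $E'$ with this apex contains a possibly oblique cylinder of height $\beta/k$ whose base is a translate of $(1-1/k)E'$. This cylinder contains an ellipsoid with product of semi-axes
\[
(1-1/k)^{k-1}\,\omega(G\cap H')\,\frac{\beta}{2k}\ \ge\ \frac{\beta}{2en}\,\omega(G\cap H').
\]
For $k=1$, the claim just says that $\omega(G)\ge\beta/(2en)$, which is clear. \qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Call a vertex of $K$ \emph{live} if it minimizes some admissible cost over $K$. The set of live vertices only shrinks, and it always contains the optimal vertices for the current cost. For a cut $s$, write $\nabla_Hs$ for the projection of its gradient by $\Pi$. The norm of this vector cannot increase as $H$ shrinks.

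\medskip\noindent\emph{Step 1: the invariant.} We claim that every live vertex $p$ lies in $H$ and satisfies
\begin{itemize}
\item $s(p)\ge R$ for each box cut;
\item $s(p)\ge\beta\|\Pi a\|$ for each constraint cut made from $a$;
\item $s(p)\ge\beta$ for each objective cut.
\end{itemize}
Box cuts and objective cuts have $\|\nabla_Hs\|\le1$. So the invariant implies
\begin{equation}\label{eq:ball}
\BB(p,\beta)\cap H\subseteq G .
\end{equation}

The invariant holds initially, and Line 6 clearly preserves it. In Line 4, (E2) gives $1-\ip{a}{p}\le s(p)\le3n\ell<1/R$. By regularity $\ip{a}{p}=1$, so $p$ lies in the new $H$. Since $\Pi a\ne0$, the dimension of $H$ drops by one. In particular $|I|\le n$ throughout.

For Line 8, put $g=\Pi c/\|\Pi c\|$ and $m_H=\min_{K\cap H}\ip{g}{\cdot}$. A live vertex $p$ minimizes some cost within $\rho$ of $c$. Since $K$ has diameter at most $2R$,
\[
\ip{g}{p}\le m_H+2R\rho/\|\Pi c\|\le m_H+\beta .
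\]
Next consider the affine function
\[
\ip{g}{x'}+2R^2\sum_{a\in I}\big(1-\ip{a}{x'}\big).
\]
It is at least $m_H$ at the vertices of $K$ in $H$. At the other vertices it is at least $-R+2R\ge m_H$, by regularity. So it is at least $m_H$ on $K$. Evaluating it at $x/(1+\zeta)\in K$, with $x\in H$, gives
\[
\ip{g}{x}\ge(1+\zeta)m_H-2nR^2\zeta\ge m_H-3nR^2\zeta=m_H-\beta .
\]
Thus $\ip{g}{p-x}\le2\beta$, and the new cut has $s(p)\ge\beta$. This proves the invariant, and hence part (1) once the loop is known to terminate.

\medskip\noindent\emph{Step 2: the center is deep whenever the separator is called.} Put $h=\ell/(6n)$, and let $g$ be as above. We show that if the test in Line 3 fails, then $\BB(x,h)\cap H\subseteq G$.

A box cut has $s(x)\ge R/(3n)\ge\ell$, by the invariant and (E2). A constraint cut has $s(x)\ge\ell\|\nabla_Hs\|$, because the test failed. So both kinds of cuts are nonnegative on $\BB(x,\ell)\cap H$.

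Now let $s$ be an objective cut, made for the request $(c_j,\rho_j)$ with denominator $N>\Gamma\rho_j$. The current cost satisfies $\|c-c_j\|\le\rho_j$. Therefore
\[
\nabla_Hs=-(\alpha g+e),\qquad\alpha:=\|\Pi c\|/N>0,\qquad\|e\|\le1/\Gamma\le\beta .
\]
The invariant gives $\max_Gs\ge\beta$, so $s(x)\ge\beta/(3n)$ by (E2). Since $\ell\le1/(3n)$,
\[
s(x-\ell g)\ge\frac{\beta}{3n}+\ell\alpha-\ell\beta\ge\ell\alpha\ge0 .
\]
This holds for every objective cut, so $x-\ell g\in G$. Consequently
\[
\max_Gs\ge\max\{\ell\alpha,\beta\}\ge\frac\ell2(\alpha+\beta)\ge\frac\ell2\|\nabla_Hs\|.
\]
A second use of (E2) gives $s(x)\ge h\|\nabla_Hs\|$, as required.

\medskip\noindent\emph{Step 3: counting.} In Line 6 we have $\Pi a\ne0$, because $\ip{a}{x}>1$ while $\ip{a}{p}\le1$ for a live vertex $p\in H$. The cuts in Lines 6 and 8 therefore each confine $G$ to a halfspace $\ip{g'}{x'-x}\le3\beta$, where $g'$ is a unit vector parallel to $H$. We have
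\[
3\beta=\frac1{500n^3R}\le\frac1{480n^3R}=\frac h{20n}.
\]
By Step 2 and Lemma~\ref{lem:ell}(1), each separator call multiplies $\omega(G)$ by at most $0.92$.

Line 4 is executed at most $n$ times. By \eqref{eq:ball} and Lemma~\ref{lem:ell}(2), each execution multiplies $\omega(G)$ by at most $2en/\beta$. Initially $\omega(G)=(2R)^n$, and \eqref{eq:ball} gives $\omega(G)\ge\beta^n$ at all times. After $T$ separator calls,
\[
\beta^n\le(2R)^n\,(2en/\beta)^n\,0.92^{\,T}.
\]
Hence $T=O(n\log(nR))$. This proves termination and part (2).

\medskip\noindent\emph{Step 4: a vertex.} Issue the request $(c,0)$. When it ends, $\Pi c=0$. So $K\cap H$ is exactly the optimal face, and all its vertices are live. The objective cuts are now constant on $H$, and we can discard them without changing $G$.

If $H$ is not a point, choose any $c'$ with $\Pi c'\ne0$ and run the loop for $(c',0)$. From now on, call a vertex live if it minimizes $\ip{c'}{\cdot}$ over this face. The invariant holds for these vertices. Steps 1--3 remain valid, because they compare a live vertex only with points of $K\cap H$. Repeat until $H$ is a point. This point is an optimal vertex for $c$, and the count in Step 3 covers the entire process. \qed

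\section{Proof of Corollary~\ref{cor:equiv}}\label{app:bits}

Exact optimal values give optimal solutions. Indeed, to test whether some optimal solution has prescribed first $j$ coordinates, minimize $(n+1)\ip{c}{x}$ plus the Hamming distance to the prescribed values on those coordinates. This is an affine function of $x$ with integer weights at most $(n+1)\|c\|_\infty+1$.

For (a)$\Rightarrow$(b), take $\delta=1/(3\|c\|_1+1)$, round the value, and use the observation above. For (c)$\Rightarrow$(d), the algorithm of \cite{FT} replaces $c$, in strongly polynomial time, by an integer vector with $O(n^3)$-bit entries that orders $\{0,1\}^n$ in the same way. The implication (d)$\Rightarrow$(a) is immediate.

It remains to prove (b)$\Rightarrow$(c). Put $\cP=\Conv(X_J)$ and $\varphi_0=1/(n^2\Delta)$. By the proof of Thm.~\ref{thm:01}, we have $\varphi_0\le\Phi$, and (b) gives a polynomial-time $\eps$-LMO with $\eps=\varphi_0/4$. The second procedure in Remark~\ref{rem:init} uses only rational linear algebra. It finds affinely independent atoms spanning $\aff\cP$.

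In the affine coordinates defined by these atoms, $\cP$ contains the standard simplex and lies in a ball of radius $2^{\operatorname{poly}(n)}$. The change of coordinates distorts distances by a factor of at most $2^{\operatorname{poly}(n)}$. For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership \cite[Sect.~4.3]{GLS}. Weak optimization determines the integer optimal value by rounding. It therefore suffices to solve the following problem in polynomial time: given a rational $z\in\aff\cP$ and a rational $\eta>0$, either certify $z\notin\cP$ or find a point of $\cP$ within $\eta$ of $z$.

We may assume $z\in[0,1]^n$. Start with one atom and $d=n$, and maintain $\|V\lambda-z\|\le d$. In each stage let $t=\min\{1,d/\varphi_0\}$ and $Q=Q(\lambda,t)$. Lemma~\ref{lem:local} does not require full dimension. It shows that $Q\subseteq\BB(z,M)$ with $M=2n^3\Delta d$, that $Q$ has an oracle of accuracy $\eps'=d/4$, and that $z\in Q$ if $z\in\cP$.

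We replace Lemma~\ref{lem:decomp} by a perceptron iteration \cite{Novikoff}. Put $u_0=0$ and $u_i=u_{i-1}+q_i-z$, where $q_i\in Q$ is the answer to the query $u_{i-1}$. If $z\in Q$, then
\[
\|u_i\|^2\le\|u_{i-1}\|^2+2\eps'\|u_{i-1}\|+M^2\le(\|u_{i-1}\|+\eps')^2+M^2 .
\]
By induction, $\|u_i\|\le\eps'i+M\sqrt i$. For $N=64n^6\Delta^2$, the average of $q_1,\dots,q_N$ is then within $d/4+M/\sqrt N=d/2$ of $z$. If the computed average is farther than $d/2$ from $z$, we conclude that $z\notin\cP$. Otherwise we take its weights as the new $\lambda$ and halve $d$.

We stop when $d\le\eta$, after $O(\log(2+n/\eta))$ stages. A stage adds at most $N$ atoms. It multiplies the common denominator of the weights by at most $N$ times the denominator of $t$. All numbers thus have polynomial length, and the procedure runs in polynomial time. \qed

\end{document}
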